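# Separating Agent from Topology by Poles Alone: A Complete Criterion for Undirected Networks of Single-Input Agents with Many Visible Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of identical linear agents under cooperative state feedback, the closed-loop poles mix the agent's transfer function with the Laplacian eigenvalues. We ask when the poles seen by one noise-free scalar sensor suffice to separate the two, for minimal single-input agents. Suppose that the visible Laplacian eigenvalues are real, as in any undirected network, and that their number exceeds an ineffective threshold depending only on the agents' orders. We prove that a second network, directed or not, has the same pole set if and only if the two are related by a spectral decimation identity. This criterion assumes no genericity of the agents or the weights. We deduce that almost every agent of known order at least four is determined, up to an unavoidable affine change, on all such networks at once. From order five on, the poles also determine the order. For orders two and three, uniqueness fails on a non-null set of agents. Finally, for directed networks with at least $n(n+2)$ visible eigenvalues, an agent of known order $n$ whose loop transfer function is not a perfect power is determined at all but finitely many coupling strengths.

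## I. Introduction

A networked dynamical system (NDS) under cooperative control is built from a nodal model, a feedback gain and an interaction graph, but an observer sees only their combined effect. Li, He and Dimarogonas [1] posed the problem of inferring these components from one unforced trajectory. Their method estimates the closed-loop matrix $I\otimes A-L\otimes BK$ and then separates its blocks.

### A. Motivations

The block structure is available only if every state of every node is measured. With one sensor and an unknown initial state, what remains is a set of poles. Each Laplacian eigenvalue contributes $n$ of them, where $n$ is the order of the agent, and the data do not say which poles belong together. A different grouping could describe a different agent on a different graph.

This can happen. Double integrators on an undirected ring can have the same pole set as damped agents on a directed ring of half the size (Section V). Structured agents and structured graphs are common in practice, so a parameter count does not settle the matter. We want to describe all such coincidences, and to know whether some agents avoid them however the edge weights are chosen.

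### B. Related Works

The reduction of an NDS to the matrices $A-\lambda BK$ is standard [2], and the function $\phi$ used below is, up to sign, the generalized frequency variable of [3]. Spectral identification [4], [5] recovers Laplacian eigenvalues from few sensors, and [6] characterizes topology identifiability. These identification results take the nodal dynamics as known. The method of [1] drops that assumption but measures the full state.

Mathematically, we study the equation $\phi^{-1}(\Lambda)=\psi^{-1}(\Lambda')$. Pakovich [7] solved it for polynomials: if the common preimage is large enough, then $\phi$ and $\psi$ have a common composite. For rational functions the problem is described as largely unresolved in [8].

Bellaïche [9] proved that a fixed algebraic correspondence with infinitely many finite orbits has a rational first integral. Bounds on the number of finite orbits appear in [9], [10], and a test based on orbits of prescribed size appears in [11]. These results do not give a bound, uniform in the correspondence, on the size of a single orbit. Inference needs such a bound, because the competing agent is unknown and all the poles may form one orbit.

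Our proofs borrow three ingredients. One is the polynomial growth of finite systems of partial isometries of the line, familiar from [12]. Another is the Tessera–Tointon finitary form [13] of the theorems of Gromov and Trofimov. The third is a cut bound for edge-transitive graphs [14].

### C. Contributions

All results concern minimal single-input agents and exact data.

- For real visible spectra with sufficiently many points, we characterize all isospectral pairs (Theorem 1). This extends Pakovich's conclusion to rational functions, for large finite sets on a real algebraic curve of bounded degree.
- Outside a single null set, agents of order at least four are identifiable on every such network (Theorem 3). The key step shows that a very general rational function of degree at least five has only trivial common composites (Theorem 2).
- For directed graphs with at least $n(n+2)$ visible eigenvalues, we prove uniqueness for every agent that is not a perfect power, apart from finitely many coupling strengths (Theorem 4).

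Section II formulates the problem. Section III characterizes isospectral networks, and Section IV proves the uniqueness results. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Graph Basics and Notations

Let $L$ be the Laplacian of a digraph with $N$ nodes and nonnegative weights. Its nonzero eigenvalues have positive real part. As in [1], $L$ is assumed diagonalizable. Its spectral projections are denoted by $\Pi_\lambda$.

Rational functions are viewed as maps of the Riemann sphere $\mathbb P^1$, and a *fiber* is the preimage of a point. The *index* of a permutation is the number of points minus the number of cycles. It is at least half the number of moved points. We use four classical facts.

- **(R1)** The local monodromies of a map of degree $n$ have total index $2n-2$ (Riemann–Hurwitz).
- **(R2)** Fields between $\mathbb C(\phi)$ and $\mathbb C(s)$ correspond to decompositions of $\phi$, and to block systems of its monodromy group (Lüroth).
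- **(R3)** If $\phi,\psi$ have degree $n$ and generate $\mathbb C(s)$, then at most $(n-1)^2$ unordered pairs of distinct points have equal images under both maps. This follows from the genus formula in $\mathbb P^1\times\mathbb P^1$.
- **(R4)** Two maps of degree $n$ that share two fibers of $n$ points each differ by a Möbius map of the target.

### B. System Modeling

The network is

$$\dot x=(I_N\otimes A-L\otimes BK)x, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$, $K\in\mathbb R^{1\times n}$, and the triple $(A,B,K)$ is minimal. Define the *gain function* of the agent by

$$\phi(s)=-\frac{1}{K(sI-A)^{-1}B}.$$

It is a real rational function of degree $n$ with $\phi(\infty)=\infty$, and every such function arises in this way. The eigenvalues of $A-\lambda BK$ are the points of $\phi^{-1}(\lambda)$.

The spectrum of $L$ is real for undirected graphs. It is also real whenever the protocol is LQ optimal, which is the setting of the cost inference in [1]. Indeed, let $\tilde B=I\otimes B$ and suppose $L\otimes K=R^{-1}\tilde B^{\mathsf T}P$ with symmetric $R\succ0$ and $P\succeq0$. Then $(KB)L=R^{-1}\tilde B^{\mathsf T}P\tilde B$ has real spectrum. Moreover, $KB=0$ would force $P\tilde B=0$ and hence $L=0$.

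### C. Observation Modeling and Problem of Interest

The sensor records $y(t)=(h^{\mathsf T}\otimes K)x(t)$ for some $h\in\mathbb R^N$. The choice $h=e_i$ gives the signal $Kx_i$ of node $i$. Define the *visible spectrum* and the *pole set* by

$$\Lambda=\{\lambda:h^{\mathsf T}\Pi_\lambda\ne0\},\qquad S=\phi^{-1}(\Lambda).$$

Both are sets, without multiplicities. The number $|\Lambda|$ is the dimension of the span of the rows $h^{\mathsf T}L^k$. Hence $|\Lambda|\ge\ell+1$ if $h=e_i$ and some node lies at distance $\ell$ upstream of $i$.

**Lemma 1.** *For $x(0)$ outside a finite union of proper subspaces, the exponents occurring in $y$ are exactly the points of $S$. If also $\tau|\operatorname{Im}s|<\pi$ on $S$, then the samples $y(k\tau)$ determine $S$.*

*Proof.* We have

$$y(t)=\sum_{\lambda\in\Lambda}Ke^{(A-\lambda BK)t}\xi_\lambda,\qquad \xi_\lambda=(h^{\mathsf T}\Pi_\lambda\otimes I)x(0). \tag{2}$$

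Different summands have disjoint sets of exponents. Each pair $(A-\lambda BK,K)$ is observable, so the component with a given exponent $s\in S$ is a nonzero linear function of $x(0)$. The sampled sequence has characteristic roots $e^{s\tau}$, and these determine $s$ under the stated condition. ∎

We compare only networks started from such initial states. A *competitor* is a pair $(\psi,\Lambda')$ consisting of a gain function and any finite subset of $\mathbb C$. Its coupling matrix need not be symmetric, or even a Laplacian. It is *isospectral* to $(\phi,\Lambda)$ if

$$\phi^{-1}(\Lambda)=\psi^{-1}(\Lambda'). \tag{3}$$

When all poles are simple, isospectral networks have the same set of possible outputs.

One ambiguity is always present. For real $a\ne0$ and $b$, the substitution

$$(A,K,L)\mapsto\big(A+\tfrac baBK,\ K/a,\ aL+bI\big) \tag{4}$$

leaves (1) unchanged. It gives $\psi=a\phi+b$ and $\Lambda'=a\Lambda+b$, and we call such a competitor *equivalent*. The problem is to find all other solutions of (3).

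## III. Characterize the Isospectral Networks

This section states the criterion and proves it in three steps. We attach a vertex-transitive graph to the two agents, bound its growth using the poles, and show that it is finite.

**Theorem 1.** *For all $n,D\ge1$ there is a number $N_0(n,D)$ with the following property. Let $\phi,\psi\in\mathbb C(s)$ be nonconstant, of degree at most $n$, and fix $\infty$. Let $\Lambda,\Lambda'\subset\mathbb C$ be finite. Suppose that $\Lambda$ lies on a real algebraic curve of degree at most $D$ and that $|\Lambda|\ge N_0(n,D)$. Then (3) holds if and only if there are nonconstant rational functions $\rho_1,\rho_2$ and a finite set $\Sigma\subset\mathbb P^1$ such that*

$$\rho_1\circ\phi=\rho_2\circ\psi,\qquad \Lambda=\rho_1^{-1}(\Sigma),\qquad \Lambda'=\rho_2^{-1}(\Sigma). \tag{5}$$

Real spectra correspond to $D=1$, and uniformly weighted directed rings to $D=2$. Borrowing a term from analysis on fractals, we call (5) a *spectral decimation identity*.

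### A. The Orbit Graph of Two Agents

Write $z\approx z'$ if $\phi(z)=\phi(z')$ or $\psi(z)=\psi(z')$. A *chain* of length $k$ is a sequence $z_0\approx\dots\approx z_k$. Equation (3) implies that chains starting in $S$ stay in $S$.

Let $\Omega$ be an algebraic closure of $\mathbb C(s)$. Let $\Gamma\subset\Omega$ be the set of elements joined to $s$ by a chain, with an edge between distinct $\alpha,\beta$ whenever $\alpha\approx\beta$. This graph is connected and has degree at most $2n-2$. Its ball $\Gamma_k$ of radius $k$ about $s$ has at most $(2n)^k$ elements. Let $G$ be the group of $\mathbb C$-automorphisms of $\Omega$ that preserve $\Gamma$.

A *specialization at* $z\in\mathbb P^1$ is a place $\pi:\Omega\to\mathbb P^1$ over $\mathbb C$ with $\pi(s)=z$. Specializations exist at every point. They commute with rational functions, so they map chains to chains.

**Lemma 2.**

1. *The group $G$ acts transitively on $\Gamma$ by graph automorphisms.*
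2. *Outside a set of at most $C(n,k)$ points $z$, every specialization at $z$ is injective on $\Gamma_k$.*
3. *If $\Gamma$ is finite, there is $\Phi\in\mathbb C(\phi)\cap\mathbb C(\psi)$ of degree $|\Gamma|$ such that any two points in a fiber of $\Phi$ are joined by a chain.*

*Proof.* 1) Every $\alpha\in\Gamma$ is transcendental over $\mathbb C$, so $s\mapsto\alpha$ extends to an automorphism of $\Omega$. This automorphism preserves $\approx$, and hence $\Gamma$.

2) The set $\Gamma_k$ generates an extension of $\mathbb C(s)$ of degree $M\le n^{|\Gamma_k|}$. On the corresponding compact Riemann surface, adjacent elements of $\Gamma_k$ are meromorphic functions of equal degree. All of them therefore have degree $M$. Two distinct such functions agree at no more than $2M$ points, which gives the bound.

3) An automorphism of $\Omega$ over $\mathbb C(\phi)$ or over $\mathbb C(\psi)$ sends $s$ into $\Gamma$, so it preserves $\Gamma$. The coefficients of $\prod_{\alpha\in\Gamma}(X-\alpha)$ therefore lie in $\mathbb C(\phi)\cap\mathbb C(\psi)$. By Lüroth's theorem they generate a field $\mathbb C(\Phi)$. Since $s$ is a root of this polynomial, $1\le\deg\Phi\le|\Gamma|$.

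On the other hand, $\Phi(\alpha)=\Phi(s)$ for all $\alpha\in\Gamma$. Thus $\deg\Phi=|\Gamma|$, and $\Gamma$ is the full solution set of $\Phi(X)=\Phi(s)$. A specialization at $z$ maps this set onto the fiber through $z$. ∎

### B. Growth Bound from the Ordering of the Poles

The next lemma is the only place where the curve is used.

**Lemma 3.** *There is $d=d(n,D)$ such that, if (3) holds and $\Lambda$ lies on a real algebraic curve of degree at most $D$, then chains of length at most $k$ from a point of $S$ reach at most $2(2k+1)^d$ points.*

*Proof.* Let $\mathcal R\subset\mathbb C$ be the preimage of the curve under $\phi$. It contains $S$ and is semialgebraic of dimension at most one. We use cell decomposition and the monotonicity theorem, both of which are uniform in semialgebraic families [15, Ch. 3]. All numbers of pieces below are therefore bounded in terms of $n$ and $D$.

Cut $\mathcal R$ into points and arcs that project injectively to a coordinate axis. Placing these pieces in disjoint intervals gives a semialgebraic injection $\theta:\mathcal R\to\mathbb R$. The set

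$$\{(\theta(z),\theta(z')):z,z'\in\mathcal R,\ z\approx z'\}$$

is semialgebraic, with finite horizontal and vertical sections. It is thus a union of at most $d$ graphs of strictly monotone bijections $f_j:I_j\to J_j$ between intervals, where single points count as intervals.

By (3), $f_j$ maps $\theta(S)\cap I_j$ *onto* $\theta(S)\cap J_j$. Number the points of $\theta(S)$ in increasing order. Then $f_j$ becomes a monotone bijection between two blocks of consecutive integers, so it has the form $i\mapsto\pm i+a_j$.

A chain of length at most $k$ from the point numbered $i$ therefore ends at a point numbered $\pm i+\sum_jk_ja_j$, with integers $|k_j|\le k$. There are at most $2(2k+1)^d$ such numbers. ∎

### C. From Polynomial Growth to an Exact Identity

We need the following part of a theorem of Tessera and Tointon.

**Lemma 4** (see [13, Cor. 2.4])**.** *For each $d$ there is $k_0(d)$ such that the following holds. Let $G$ be a transitive group of automorphisms of a connected, locally finite graph. Suppose that a ball of some radius $k\ge k_0(d)$ has at most $k^d$ vertices. Then $G$ has a normal subgroup whose orbits have diameter at most $k$, and the permutation group induced by $G$ on these orbits has finite point stabilizers.*

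*Proof of Theorem 1.* Clearly (5) implies (3). Conversely, assume (3). Take $d$ from Lemma 3 and fix $k\ge k_0(d+1)$ with $2(2k+1)^d\le k^{d+1}$. Put

$$b=(2n)^k,\qquad N_0=\max\{C(n,k)+1,\ 3b\}.$$

Since $|S|\ge N_0$, some specialization at a point of $S$ is injective on $\Gamma_k$. Lemma 3 then gives $|\Gamma_k|\le k^{d+1}$.

Apply Lemma 4 to the image of $G$ in $\operatorname{Aut}\Gamma$. It partitions $\Gamma$ into blocks of size at most $b$. The group $G$ permutes the blocks, and the induced permutation group $\bar G$ has finite stabilizers.

First, we realize $\bar G$ on a Riemann surface. Let $E\subset\Omega$ be the field generated over $\mathbb C$ by the coefficients of the polynomials $\prod_{\alpha\in Q}(X-\alpha)$, where $Q$ ranges over all blocks. An element of $G$ acts trivially on $E$ exactly when it fixes every block. So $\bar G$ acts faithfully on $E$.

The group $\operatorname{Gal}(\Omega/\mathbb C(s))$ lies in $G$ and fixes the block of $s$. It therefore acts on $E$ through a finite group, which gives $[E(s):\mathbb C(s)]<\infty$. The polynomial of the block of $s$ gives $[E(s):E]\le b$. Hence $E$ is the function field of a compact Riemann surface $\mathcal C$, and $\bar G\subset\operatorname{Aut}\mathcal C$.

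Next, we use the poles a second time. Let $\mathcal P$ be the set of all specializations at points of $S$. If $\pi\in\mathcal P$ and $g\in G$, then $g(s)\in\Gamma$, so $\pi(g(s))\in S$ and $\pi\circ g\in\mathcal P$.

The members of $\mathcal P$ have finitely many restrictions to $E(s)$, and at least $|S|$ of them. Their restrictions to $E$ thus form a finite $\bar G$-invariant subset of $\mathcal C$ with at least $|S|/b\ge3$ points. In every genus, only finitely many automorphisms preserve such a set. So $\bar G$ is finite, and by transitivity $\Gamma$ is finite.

Finally, Lemma 2 provides $\Phi=\rho_1\circ\phi=\rho_2\circ\psi$ such that $S$ is a union of fibers of $\Phi$. With $\Sigma=\Phi(S)$, (5) follows because $\phi$ and $\psi$ are surjective. ∎

Theorem 1 is a closure theorem in the spirit of Poncelet. One large coincidence forces an identity between the two agents, and that identity produces a coincidence for every $\Sigma$. The threshold $N_0$ is ineffective because $k_0$ is.

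## IV. Inferring the Nodal Dynamics

This section first excludes identities of the form (5) for almost every agent. It then treats directed graphs and the recovery of $A$ and $BK$.

### A. Agents Without Nontrivial Common Composites

**Definition 1.** A rational function of degree $n\ge3$ is *very general* if it has $2n-2$ distinct critical values and, once a Möbius map sends three of them to $0,1,\infty$, the other $2n-5$ are algebraically independent over $\mathbb Q$.

By the Riemann existence theorem, any $2n-2$ distinct points are the critical values of some map of degree $n$. Each of the countably many algebraic relations therefore confines $(A,B,K)$ to a proper algebraic subset. So almost every agent has a very general gain function.

The monodromy group of a very general function is transitive and generated by transpositions. It is therefore the symmetric group $\mathfrak S_n$, and the function is indecomposable.

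For a vertex set $U$ in a graph, let $\partial U$ be the set of edges with exactly one end in $U$. The following bound is known [14], and we include a short proof.

**Lemma 5.** *Let a finite, connected, simple bipartite graph be edge-transitive, with degrees $n,m\ge2$ on its two sides. If both $U$ and its complement contain an edge, then $|\partial U|\ge n+m-2$.*

*Proof.* Call such sets admissible, and let $\operatorname{vol}U$ be the sum of the degrees in $U$. Choose an admissible $U$ that minimizes $c=|\partial U|$ and, subject to this, the volume. Then $U$ has at most half the total volume. Suppose $c<n+m-2$.

If one vertex, say of degree $n$, met all $t\ge1$ edges inside $U$, then $c\ge(n-t)+t(m-1)\ge n+m-2$. So $U\setminus\{v\}$ is admissible for every $v\in U$. By minimality, more than half of the edges at each $v\in U$ lie inside $U$.

Take an edge of $\partial U$ with end $v\in U$, and an automorphic image $U'$ of $U$ that contains this edge. Some edge at $v$ lies inside $I=U\cap U'$. Thus $I$ is admissible and has smaller volume than $U'$, so $|\partial I|>c$.

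Let $O$ be the complement of $U\cup U'$. Submodularity gives $|\partial I|+|\partial O|\le2c$, so $|\partial O|<c$. But $\operatorname{vol}O\ge\operatorname{vol}I>c$, so $O$ contains an edge. Then $O$ is admissible, contradicting the choice of $c$. ∎

**Theorem 2.** *Let $\phi$ be very general of degree $n$, and let $\psi$ be any rational function of degree $m\ge2$. Assume $n\ge5$, or $n=m=4$. If $\mathbb C(\phi)\cap\mathbb C(\psi)\ne\mathbb C$, then $\psi\in\mathbb C(\phi)$.*

*Proof.* Suppose $\psi\notin\mathbb C(\phi)$, so that $\mathbb C(\phi,\psi)=\mathbb C(s)$. If $n\ge5$, we may assume $\psi$ indecomposable, because any right factor of $\psi$ of degree at least two is again a counterexample.

Any common composite takes a single value on $\Gamma$, so $\Gamma$ is finite. Let $\Phi=\rho_1\circ\phi=\rho_2\circ\psi$ be as in Lemma 2, and let $r$ be the number of its critical values. We bound $r$ from below and from above.

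*Step 1: the lower bound.* Normalize up to three critical values of $\Phi$ to lie in $\{0,1,\infty\}$. By the Riemann existence theorem, $\Phi$ and its factor $\phi$ are defined, in suitable coordinates, over the algebraic closure of the field generated by the remaining critical values. Hence $2n-5\le\max\{r-3,0\}$, that is,

$$r\ge2n-2. \tag{6}$$

*Step 2: a graph.* Fix a general point $z_0$. Let $\mathcal B$ be the bipartite graph with sides $W_i=\rho_i^{-1}(z_0)$ in which each $s\in\Phi^{-1}(z_0)$ is an edge joining $\phi(s)$ to $\psi(s)$. Its degrees are $n$ on $W_1$ and $m$ on $W_2$. It is simple because $\phi,\psi$ generate $\mathbb C(s)$, and it is connected by Lemma 2. The monodromy group of $\Phi$ acts on it edge-transitively.

For a critical value $z$ of $\Phi$, let $\sigma_z$ be the local monodromy and $U_z$ its set of fixed vertices. If $\sigma_z$ fixes no edge, its index on edges is at least $\frac12\deg\Phi$. By (R1), *at most three of the $\sigma_z$ fix no edge.*

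A vertex $v\in U_z\cap W_1$ corresponds to a point over $z$ at which $\rho_1$ is unramified. The edges at $v$ are permuted by the local monodromy of $\phi$ at that point, and the moved ones are those in $\partial U_z$. The same holds for $W_2$ and $\psi$. Applying (R1) to both maps gives

$$\tfrac12\sum_z|\partial U_z|\le(2n-2)+(2m-2). \tag{7}$$

Call two distinct vertices *twins* if they have the same neighbors. If the complement of $U_z$ contains no edge, then each moved vertex is a twin of its image.

*Step 3: $n\ge5$, without twins.* Whenever $\sigma_z$ fixes an edge, Lemma 5 applies to $U_z$. By (7) this happens at most four times. So $r\le7$, contradicting (6).

*Step 4: $n\ge5$, with twins.* Let $v$ be a common neighbor of two twins. Its stabilizer acts on its neighbors as the monodromy group of $\phi$ or $\psi$, which is primitive. So all neighbors of $v$ are twins, and by connectedness $\mathcal B$ is complete bipartite. Thus $\deg\rho_1=m$ and $\deg\rho_2=n$, and $\phi$ is the pullback of $\rho_2$ along $\rho_1$.

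Let $e_z$ be the order of the local monodromy of $\rho_2$ at $z$, and let $k$ be the number of points with $e_z>1$. Put

$$\kappa=\sum_z(1-1/e_z)-2\ \ge\ k/2-2.$$

The monodromy group of $\rho_2$ is $\mathfrak S_n$, which does not embed in $\mathrm{PGL}_2(\mathbb C)$. Its Galois closure therefore has positive genus, so $\kappa\ge0$.

For $y\in\mathbb P^1$, let $\mu_y$ be the local degree of $\rho_1$, and let $o_y\in\{1,2\}$ be the order of the local monodromy of $\phi$. That monodromy is the $\mu_y$-th power of the monodromy of $\rho_2$ at $\rho_1(y)$. Hence $e_{\rho_1(y)}$ divides $\mu_yo_y$. The formula (R1) for $\rho_1$ can be rewritten as

$$n-3=\sum_y\Big(1-\frac1{o_y}\Big)-2=m\kappa+\sum_y\Big(\frac{\mu_y}{e_{\rho_1(y)}}-\frac1{o_y}\Big).$$

All terms of the last sum are nonnegative. Each of the $r-k$ critical values of $\Phi$ with $e_z=1$ is a critical value of $\rho_1$, and contributes at least $1$. Consequently

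$$n-3\ge2\kappa+r-k\ge r-4.$$

So $r\le n+1$, contradicting (6).

*Step 5: $n=m=4$.* Suppose $\sigma_z$ fixes an edge. If the moved set contains an edge, Lemma 5 gives $|\partial U_z|\ge6$. Otherwise $|\partial U_z|\ge8$, since at least two vertices move.

Let $b_i$ count the edges of $\partial U_z$ whose fixed end is in $W_i$. Since the nontrivial local monodromies of $\phi$ are transpositions, $b_1$ is even. Counting the edges inside $U_z$ gives

$$4|U_z\cap W_1|-b_1=4|U_z\cap W_2|-b_2.$$

So $4$ divides $b_1+b_2$, and $|\partial U_z|\ge8$ in every case.

By (7), at most three of the $\sigma_z$ fix an edge. By (6), exactly three do and exactly three do not. The former exhaust the right side of (7), so $\phi$ and $\psi$ are unramified over the other three values $z_1,z_2,z_3$. Since fibers of $\Phi$ are connected by chains, all local degrees of $\Phi$, $\rho_1$ and $\rho_2$ over $z_j$ equal a single number $e_j\ge2$.

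Now (R1) for $\Phi$ gives $1/e_1+1/e_2+1/e_3>1$. There is therefore a dihedral or Platonic Galois covering $\vartheta:\mathbb P^1\to\mathbb P^1$ branched exactly at the $z_j$, with orders $e_j$. The sphere is simply connected, so $\rho_i=\vartheta\circ\tilde\rho_i$ for some rational $\tilde\rho_i$.

The maps $\tilde\rho_1\circ\phi$ and $\tilde\rho_2\circ\psi$ both lift $\Phi$, so they differ by a deck transformation. This gives a common composite of degree less than $|\Gamma|$, which cannot take a single value on $\Gamma$. This contradiction completes the proof. ∎

**Theorem 3.** *Let the gain function $\phi$ be very general of degree $n\ge4$, as it is for almost every agent. Let $m\ge2$, with $m=4$ if $n=4$. Consider any network whose visible spectrum is real and satisfies $|\Lambda|\ge N_0(\max\{n,m\},1)$. Then every isospectral competitor of order $m$ satisfies*

$$\psi=\varrho\circ\phi,\qquad \Lambda=\varrho^{-1}(\Lambda')$$

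*for some rational function $\varrho$. In particular $n$ divides $m$, and if $m=n$ the competitor is equivalent.*

*Proof.* Theorems 1 and 2 give $\psi=\varrho\circ\phi$, and (3) then gives $\Lambda=\varrho^{-1}(\Lambda')$. If $m=n$, then $\varrho$ is a real Möbius map fixing $\infty$, so it is affine. ∎

The excluded set of agents does not depend on the network, so the conclusion holds even if the weights are tuned to the agent. For example, it covers every connected undirected graph of maximum degree $\Delta\ge2$ with at least $\Delta^{N_0}$ nodes, with any positive weights and the sensor at any node. For $n\ge5$ and $|\Lambda|\ge N_0(n,1)$, the true order is the least order above one that explains the poles. Order one explains every pole set trivially.

### B. Directed Topologies

For general complex spectra the ordering argument is unavailable. We vary the coupling strength instead, replacing $L$ by $\gamma L$. Call $\phi$ a *perfect power* if $\phi=w^k$ with $w\in\mathbb C(s)$ and $k\ge2$. This is ruled out if the agent has a simple pole, a simple zero, or $KB\ne0$.

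**Theorem 4.** *Let $n\ge2$, and suppose $\phi$ is not a perfect power. Consider any directed network with $|\Lambda|\ge n(n+2)$. For all but finitely many $\gamma>0$, every competitor of order $n$ isospectral to $(\phi,\gamma\Lambda)$ is equivalent to it.*

*Proof.* Consider the set of $\gamma\in\mathbb C$ for which $\phi^{-1}(\gamma\Lambda)$ is a union of fibers of some $\psi\notin\mathbb C(\phi)$ of degree $n$. This set is constructible. If it is infinite, such a $\psi$ exists over the algebraic closure $\mathbb F$ of $\mathbb C(\gamma)$, with $\gamma$ an indeterminate. Assume this.

Write $\mathbb F(\phi,\psi)=\mathbb F(w)$. Extending the constants does not change the monodromy group of $\phi$, so by (R2) we may take $w\in\mathbb C(s)$. Replace $\phi$ and $\psi$ by their left factors through $w$, and write $n\ge2$ for their new common degree. The two maps now generate $\mathbb F(s)$, the bound on $|\Lambda|$ persists, and $\phi$ is still not a perfect power.

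Let $V$ be the set of critical values of $\phi$ in $\mathbb C\setminus\{0\}$. A map branched only over $0$ and $\infty$ is a perfect power, so $1\le|V|\le2n-2$.

Put $S_\lambda=\phi^{-1}(\gamma\lambda)$ and $S=\bigcup_\lambda S_\lambda$. For $\lambda\ne0$, the set $S_\lambda$ is a Galois orbit of $n$ points over $\mathbb C(\gamma)$. The set $S_0$ is fixed pointwise. Since $|S|>n(|\Lambda|-1)$, the set $S$ contains at least $n(n+2)$ fibers of $\psi$.

First, let $\sigma\in\operatorname{Gal}(\mathbb F/\mathbb C(\gamma))$ be a local monodromy at a point $\gamma_0\in\mathbb C\setminus\{0\}$. For $\lambda\ne0$, it acts on $S_\lambda$ as the local monodromy of $\phi$ at $\gamma_0\lambda$. By (R1) it moves at most $4n-4$ points of $S$. At most $2n-2$ fibers of $\psi$ are ramified, and

$$n(n+2)-(4n-4)-(2n-2)=(n-2)^2+2\ge2.$$

So $\sigma$ fixes two unramified fibers pointwise. By (R4), $\psi$ and its conjugate under $\sigma$ have the same fibers. Hence $\sigma$ permutes the fibers of $\psi$.

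Next, discard the fibers of $\psi$ that are ramified, meet $S_0$, or contain two points with the same image under $\phi$. By (R3), at most $(2n-2)+n+(n-1)^2<n(n+2)$ fibers are discarded. A fiber $T=\{t_1,\dots,t_n\}$ remains, with $t_j\in S_{\lambda_j}$ for distinct nonzero $\lambda_j$.

If $\sigma$ fixes one $t_j$, it preserves $T$. It then fixes every $t_j$, because it preserves each $S_\lambda$. Moreover, some local monodromy at $\gamma_0$ moves $t_j$ exactly when $\gamma_0\lambda_j\in V$. It follows that

$$\lambda_1^{-1}V=\dots=\lambda_n^{-1}V.$$

Finally, the multipliers that preserve $V$ act freely on it. They form a group of roots of unity of order $k\le2n-2$. The $\lambda_j$ are therefore $n$ distinct vertices of a regular $k$-gon centered at $0$. They lie in the open right half-plane, which contains at most $\lceil k/2\rceil\le n-1$ such vertices. This is a contradiction. ∎

### C. Recover the Nodal Matrices

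**Corollary 1.** *Suppose that $n$ is known, $h=e_i$, and the uniqueness conclusion of Theorem 3 or Theorem 4 holds, with $\gamma$ absorbed into $L$. For almost every $x(0)$, the trajectory $x_i(t)$ of the single node $i$ determines $(A,BK,\Lambda)$ up to (4). Suppose it is also known that $A$ is not Hurwitz, while $A-\lambda BK$ is Hurwitz for every nonzero $\lambda\in\Lambda$. Then $A$ is determined exactly, and $BK$ and $\Lambda$ are determined up to reciprocal scalars.*

*Proof.* As in (2), $x_i(t)=\sum_\lambda e^{(A-\lambda BK)t}\xi_\lambda$, and its exponents form the set $S$. Uniqueness determines the partition of $S$ into fibers of $\phi$, and their labels $\lambda$ up to an affine map. It therefore determines each summand.

Each $A-\lambda BK$ has the cyclic vector $B$, so $\xi_\lambda$ is cyclic for almost every $x(0)$. The summand then determines $A-\lambda BK$. Two such matrices give $A$ and $BK$ up to (4).

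Since $e_i^{\mathsf T}\Pi_0\mathbf 1=1$, we have $0\in\Lambda$. Under the additional assumption, $A$ is the only recovered matrix that is not Hurwitz. This forces $b=0$ in (4). ∎

The remaining scalar ambiguity is the one present in [1], where all $N$ nodes are measured.

## V. Examples

*An exceptional coupling strength.* The double integrator with $K=[1\ \ 1]$ has

$$\phi=-\frac{s^2}{s+1}=2-\zeta-\zeta^{-1},\qquad \zeta=s+1.$$

On the unit-weight undirected ring with $2M$ nodes, its pole set is $\{\zeta^{2M}=1\}$. The agent with loop transfer function $1/(s(s+2))$ has $\psi=1-\zeta^2$. On the unit-weight directed ring with $M$ nodes it has the same pole set, although the multiplicity at $s=0$ differs. The identity (5) reads

$$(2-\phi)^2-2=(1-\psi)+(1-\psi)^{-1}.$$

So the exceptional set in Theorem 4 can be nonempty.

*Order two.* The maps $\phi=s-1/s$ and $\psi=s^2$ have the common composite $s^2+s^{-2}$. The corresponding fibers $\{\pm(t-1/t)\}$ of $\rho_1$ are real for $t>1$.

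*Order three.* For $t>0$, let $\wp,\wp_1,\wp_2$ be the Weierstrass functions of the lattices

$$\mathbb Z+it\mathbb Z,\qquad \mathbb Z+\tfrac{it}3\mathbb Z,\qquad \tfrac13\mathbb Z+it\mathbb Z.$$

The relations $\wp_1=\phi(\wp)$ and $\wp_2=\psi(\wp)$ define real cubic maps with $\psi\notin\mathbb C(\phi)$. The function $\wp(3z)$ provides a common composite. The corresponding fibers $\wp_1(z+\frac13\mathbb Z)$ of $\rho_1$ are real for real $z\notin\frac13\mathbb Z$.

*The order bound in Theorem 3 is sharp.* Apply real Möbius changes of source and target to the last two examples, and vary $t$ in the cubic one. The resulting maps $\phi$ have $5$ and $7$ effective parameters respectively, which is the full dimension $2n+1$. They therefore include an open set of gain functions.

For each of these, $\rho_1$ has a continuous family of disjoint real fibers, whose minima fill an interval. For any interior value $c$ of that interval, there are arbitrarily large finite unions of such fibers with minimum $c$. After subtracting $c$, each union has the form $0=\lambda_1<\dots<\lambda_N$.

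This set is the spectrum, visible from node $N$, of the undirected Laplacian

$$L=\sum_{j=2}^N(\lambda_j-\lambda_{j-1})P_j,$$

where $P_j$ projects orthogonally onto the zero-sum vectors supported on $\{j-1,\dots,N\}$. Hence $\phi-c$ has inequivalent competitors on arbitrarily large undirected networks. By Fubini's theorem, these agents do not form a null set. For $n=2$ the competitor can also be taken undirected. For $n=3$ its spectrum is complex, and we do not claim that its coupling matrix is a Laplacian.

## VI. Conclusion

For minimal single-input agents and sufficiently large real visible spectra, spectral decimation is the only obstruction to separating the agent from the topology by poles. Almost every agent of known order at least four avoids this obstruction on all such networks. On directed graphs with at least $n(n+2)$ visible eigenvalues, uniqueness holds at all but finitely many coupling strengths, unless the agent is a perfect power.

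The results assume exact data, and they recover the visible spectrum rather than the edges. Three questions remain open here: i) an effective value of $N_0$, ii) whether Theorem 1 holds for arbitrary complex spectra, and iii) the extension to multi-input agents.
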